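# Online Learning of Drifting Dynamics for Model-Based Controllers: Probing in Place of an Excitation Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—A model-based controller is reliable only while its model predicts well, and a robot's dynamics drift as it runs. Sun et al. proved that a residual model fitted on a sliding window keeps the prediction error below a tolerance $\epsilon$, provided that the recent inputs are exciting enough. We remove this proviso by adding a small deterministic probe to the input and fitting a drifting model to the window. For control-affine dynamics with $m$ inputs and known bounds on the drift, noise, input gain and input norm, we give a condition on these constants alone. Under it, the model error, including the effect of the probe, is below $\epsilon$ at every step after an initial epoch. We also prove a lower bound for all deterministic policies that track arbitrary bounded acceleration commands on a square, well-conditioned plant. In that problem, with normalized units, no noise, equal drift bounds for weight and bias, and $\epsilon$ below an absolute constant, the largest tolerable drift per step is**

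$$\Theta\!\left(\frac{\epsilon^2}{m}\sqrt{\min\Big\{m,\ \log\Big(e+\frac1{m\epsilon}\Big)\Big\}}\right).$$

**In the same problem, the earlier condition cannot certify any drift above $\epsilon^2/(8m^2)$.**

***Index Terms*—Model Learning for Control, Adaptive Control, Dual Control**

## I. INTRODUCTION

Payload, wear and changing contacts all move a robot away from the model behind its controller. Sun et al. [1] correct the model during deployment, by regressing its errors on the last $k$ inputs. Their controller is assumed to work whenever the prediction error is below $\epsilon$. Their main theorem secures this if

$$\frac{(B+1)^2\sqrt d}{\sigma_{\min}(\mathbf U')}\,k\sqrt k\,(\delta_\alpha+\delta_\beta)<\epsilon. \tag{1}$$

Here $d$ is the number of outputs, $B$ bounds the input norm, and $\delta_\alpha,\delta_\beta$ bound the drift per step of the weight and the bias. The rows of $\mathbf U'$ are the last $k$ inputs, each extended by a $1$.

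The quantity $\sigma_{\min}(\mathbf U')$ is produced by the closed loop, and the designer has no guarantee about it. A robot that stands still repeats one input, so $\sigma_{\min}(\mathbf U')=0$ for every $k$. Meanwhile its dynamics can drift unseen until the next command arrives.

Our goal is a condition that involves only the constants of the problem, and that cannot be substantially weakened. A probe of size $p$ costs an error proportional to $p$ and reveals the weight to an accuracy proportional to $1/p$. The difficulty is that the controller's own inputs can be much larger than the probe, and can mask it. We show that masking amplifies the drift of the weight by a factor of order $\sqrt m$ in the worst case, and that a suitably signed probe loses no more than this.

We first describe the method and prove a sufficient condition (Theorem 1). With the probe off, the same estimator recovers (1) with $\sqrt2$ in place of $\sqrt d$. We then specialize to command tracking, prove a necessary condition (Theorem 2), and determine the critical drift rate up to absolute constants when the two drift bounds are equal and there is no noise (Corollary 1).

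### A. Related Work

*1) Learning without excitation:* Adaptive schemes are known to produce bursts of error when excitation is missing [2], and Tsakalis [3] proved lower bounds on such bursts for a wide class of estimators. Guarantees without excitation therefore usually concern accumulated error, as in regression with drift [4]. Bartos et al. [5] bound the sum of squared prediction errors by the path length of the parameters, and deduce $\ell^2$-stability of adaptive LQR. Yu et al. [6] bound the state in terms of the parameter variation, using convex body chasing. Both treat general time-varying linear systems. Neither keeps the prediction error small at every step, which is what [1] requires.

*2) Dual control:* The conflict between probing and regulation goes back to Feldbaum [7]. Zames et al. [8] related the speed of worst-case identification to the attainable accuracy for slowly varying systems. Random input perturbations are analyzed in [9], and probes scaled by the least squares covariance in [10]. Recent minimax solutions cover single-input plants [11] and scalar plants [12]. We know of no earlier result that finds the tolerable drift for a per-step guarantee, with its dependence on the number of inputs.

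*3) Set-membership estimation:* Keeping the models that agree with bounded-error data is classical, as is the quadratic recursion that encloses them [13], [14]. We combine this recursion with the log-determinant argument of Lai and Wei [15]. Differencing consecutive samples to cancel a bias is the idea behind time delay control [16]. Our contribution is the probing rule and its analysis when the controller masks the probe.

*4) Convex geometry:* The logarithm in our threshold comes from the estimates of Carl and Pajor [17] and Gluskin [18] for intersections of slabs. Our list of probe directions is the standard block construction that shows those estimates to be sharp. Lemma 2 is their version for ellipsoids, which we derive from Royen's Gaussian correlation inequality [19].

### B. Conventions

Vectors and matrices are bold. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathbf I$ for the identity and $\mathbf e_i$ for the coordinate vectors. Logarithms are natural. Following [1], a bar marks the nominal model, a tilde the learned residual, and a hat the true residual. For $x\ge0$,

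$$\gamma_m(x)=\sqrt{1+\frac{m}{\log(e+x)}}.$$

This function decreases from $\sqrt{1+m}$ to $1$.

## II. METHOD

### A. Drifting Dynamics and the Model Error

At steps $t=0,1,\dots$, the output $\mathbf y\in\mathbb R^d$ and the input $\mathbf u\in\mathbb R^m$ obey

$$\ddot{\mathbf y}_t=\boldsymbol\alpha_t\mathbf u_t+\boldsymbol\beta_t .$$

The weight $\boldsymbol\alpha_t$ and the bias $\boldsymbol\beta_t$ may depend on the state and on the past in any way. Nominal values $\bar{\boldsymbol\alpha}_t,\bar{\boldsymbol\beta}_t$ are known. The true residuals are $\hat{\boldsymbol\alpha}_t=\boldsymbol\alpha_t-\bar{\boldsymbol\alpha}_t$ and $\hat{\boldsymbol\beta}_t=\boldsymbol\beta_t-\bar{\boldsymbol\beta}_t$. Subtracting the nominal prediction from the measured acceleration gives the label

$$\mathbf r_t=\hat{\boldsymbol\alpha}_t\mathbf u_t+\hat{\boldsymbol\beta}_t+\mathbf n_t, \tag{2}$$

where $\mathbf n_t$ is measurement noise.

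At each step the learner supplies residuals $\tilde{\boldsymbol\alpha}_t,\tilde{\boldsymbol\beta}_t$. The controller, which we treat as a black box, requests an input $\mathbf u_t^\circ$. A nearby input $\mathbf u_t$ is then applied. The *model error* is

$$\mathbf w_t=\ddot{\mathbf y}_t-\Big((\bar{\boldsymbol\alpha}_t+\tilde{\boldsymbol\alpha}_t)\mathbf u_t^\circ+\bar{\boldsymbol\beta}_t+\tilde{\boldsymbol\beta}_t\Big). \tag{3}$$

It compares what happened with what the controller expected from its request, so the whole effect of the probe counts as error. When $\mathbf u_t=\mathbf u_t^\circ$, it is the prediction error of [1].

### B. Estimation and Probing

*1) Estimation:* At step $t\ge1$, the window consists of the times $s=\max(0,t-k),\dots,t-1$. Let $\nu$ bound the noise. A path $(\mathbf A_s,\mathbf b_s)$ on the window is *consistent* if

$$\|\mathbf A_s\mathbf u_s+\mathbf b_s-\mathbf r_s\|\le\nu,\qquad \|\mathbf A_{s+1}-\mathbf A_s\|\le\delta_\alpha,\qquad \|\mathbf b_{s+1}-\mathbf b_s\|\le\delta_\beta. \tag{4}$$

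The learner picks any consistent path and sets $(\tilde{\boldsymbol\alpha}_t,\tilde{\boldsymbol\beta}_t)=(\mathbf A_{t-1},\mathbf b_{t-1})$. This is a convex feasibility problem, and the true residuals solve it under Assumption 2 below. Any other constraint that they are known to satisfy may be added. At $t=0$ we use zero residuals and $\mathbf u_0=\mathbf u_0^\circ$.

*2) Probing:* Fix an amplitude $p\in(0,B]$ and an integer $j\in\{0,\dots,m\}$. For $t\ge1$ we apply

$$\mathbf u_t=(1-p/B)\,\mathbf u_t^\circ+\mathbf p_t,\qquad \|\mathbf p_t\|\le p. \tag{5}$$

If $\|\mathbf u_t^\circ\|\le B$, then $\|\mathbf u_t\|\le B$ and $\|\mathbf u_t-\mathbf u_t^\circ\|\le2p$. Write the input increment as

$$\mathbf z_t=\mathbf u_t-\mathbf u_{t-1}=\mathbf x_t+\mathbf p_t .$$

The part $\mathbf x_t$ is known before the probe is chosen. Set

$$\begin{aligned} j=0:&\quad R=2B, && g=m, && N=\lceil4m\log(36R/p)\rceil,\\ j\ge1:&\quad R=2B+\sqrt m\,p, && g=\lceil m/j\rceil, && N=\lceil4m\log(36R/p)\rceil+10m^25^j, \end{aligned} \tag{6}$$

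and let $\mu=1/(20mR^2)$.

Time is cut into *epochs* $\{1,\dots,N\}$, $\{N+1,\dots,2N\}$, and so on. A matrix $\mathbf P_t$ is reset to $256p^{-2}\mathbf I$ at the first step of each epoch. Within the epoch it follows

$$\mathbf J_t=\mathbf P_t^{-1}+\mathbf z_t\mathbf z_t^\top,\qquad \mathbf P_{t+1}=\Big(1+\frac1{4m}\Big)\big(\mathbf J_t^{-1}+\mu\mathbf I\big). \tag{7}$$

The probe is $\mathbf p_t=\pm p\,\mathbf q_t$, with the sign chosen so that

$$\mathbf p_t^\top\mathbf P_t\mathbf x_t\ge0. \tag{8}$$

The direction $\mathbf q_t$ is chosen as follows.

- If $j=0$, it is a unit eigenvector for the largest eigenvalue of $\mathbf P_t$.
- If $j\ge1$, split the coordinates into $g$ groups of size at most $j$. In each group, fix a $\frac12$-net of the unit sphere with at most $5^j$ points, which exists by the usual volume argument. Each epoch starts with the list of all these unit vectors, called *targets*. At the start of each step, remove the first target $\mathbf q$ if $\mathbf q^\top\mathbf P_t\mathbf q\le16/(mp^2)$, and repeat until the test fails or the list is empty. Then $\mathbf q_t$ is the first remaining target, or $\mathbf 0$ if none remains.

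### C. Theoretical Analysis

*Assumption 1:* The controller stabilizes the tracking errors $\boldsymbol\eta=[\mathbf y;\dot{\mathbf y}]$ as long as $\|\mathbf w_t\|<\epsilon$.

*Assumption 2:* For known constants $\delta_\alpha,B,\Lambda>0$ and $\delta_\beta,\nu\ge0$, and for all $t$,

$$\|\hat{\boldsymbol\alpha}_{t+1}-\hat{\boldsymbol\alpha}_t\|\le\delta_\alpha,\quad \|\hat{\boldsymbol\beta}_{t+1}-\hat{\boldsymbol\beta}_t\|\le\delta_\beta,\quad \|\mathbf n_t\|\le\nu,\quad \|\mathbf u^\circ_t\|\le B,\quad \|\boldsymbol\alpha_t\|\le\Lambda .$$

Assumption 1 is that of [1], with the probe regarded as part of the plant. Assumption 2 differs from [1] in three ways: it allows noise, it bounds the input gain, and its constants must be known. Define

$$D=\sqrt m\,B\delta_\alpha+\delta_\beta+\nu,\qquad T=\frac{\epsilon}{B\delta_\alpha}.$$

Thus $T$ is the number of steps in which the drift of the weight can use up the tolerance.

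**Theorem 1:** Let Assumption 2 hold.

**(a)** Suppose that $\epsilon\le\Lambda B$ and

$$10^5\,\Lambda B\;\gamma_m(T/m^2)\;D\le\epsilon^2. \tag{9}$$

Let $j$ be the largest integer in $\{1,\dots,m\}$ with $2400m^25^j\le T$, or $j=0$ if there is none. Take $p=\epsilon/(8\Lambda)$ and $k=2N$. Then $N\le T/120$, and $\|\mathbf w_t\|<\epsilon$ for every $t>N$, whatever inputs the controller requests. Under Assumption 1, the controller stabilizes $\boldsymbol\eta$ from then on.

If in addition $\|\hat{\boldsymbol\alpha}_0\|\le\epsilon/(16B)$ is known and is imposed on $\mathbf A_0$, the same holds for every $t\ge1$.

**(b)** Suppose that the probe is off, $\nu=0$, and $t\ge k\ge m+1$. If $\sigma_{\min}(\mathbf U')>0$ on the current window, then

$$\|\mathbf w_t\|\le\frac{\sqrt{2(B^2+1)}}{\sigma_{\min}(\mathbf U')}\,k\sqrt k\,(B\delta_\alpha+\delta_\beta). \tag{10}$$

Condition (9) can be checked before deployment. It does not involve the trajectory or the number of outputs. Part (b) shows that the estimator also profits from excitation that happens to be present. The right side of (10) is at most $\sqrt{2/d}$ times the left side of (1).

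The proof of (a) rests on the following lemma, proved in the appendix. It says that no large, slowly moving vector can stay nearly orthogonal to the input increments for a whole epoch.

**Lemma 1:** Assume $\|\mathbf u_t^\circ\|\le B$ throughout, and number the steps of an epoch $1,\dots,N$. If $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N\in\mathbb R^m$ satisfy $\|\boldsymbol\theta_{t+1}-\boldsymbol\theta_t\|\le\delta$ and $|\boldsymbol\theta_t^\top\mathbf z_t|\le\Delta$, then

$$\|\boldsymbol\theta_N\|\le\frac{16\sqrt g}{p}\Big(\Delta+\sqrt{20m}\,R\delta\Big)+5N\delta .$$

*Proof of Theorem 1:* Fix $t$. On the window, let $\mathbf E_s=\hat{\boldsymbol\alpha}_s-\mathbf A_s$ and $\mathbf f_s=\hat{\boldsymbol\beta}_s-\mathbf b_s$. By (2), (4) and Assumption 2,

$$\|\mathbf E_s\mathbf u_s+\mathbf f_s\|\le2\nu,\qquad\|\mathbf E_{s+1}-\mathbf E_s\|\le2\delta_\alpha,\qquad\|\mathbf f_{s+1}-\mathbf f_s\|\le2\delta_\beta. \tag{11}$$

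Expanding (3) gives

$$\mathbf w_t=\boldsymbol\alpha_t(\mathbf u_t-\mathbf u_t^\circ)+(\hat{\boldsymbol\alpha}_t-\hat{\boldsymbol\alpha}_{t-1})\mathbf u_t^\circ+(\hat{\boldsymbol\beta}_t-\hat{\boldsymbol\beta}_{t-1})+\mathbf E_{t-1}\mathbf u_t^\circ+\mathbf f_{t-1}. \tag{12}$$

*Part (a), error bound.* By (11), the sum of the last two terms of (12) has norm at most $2\nu+\|\mathbf E_{t-1}\|\,\|\mathbf u_t^\circ-\mathbf u_{t-1}\|$. Hence

$$\|\mathbf w_t\|\le2\Lambda p+2D+2B\|\mathbf E_{t-1}\|. \tag{13}$$

Let $t>N$. The last completed epoch ends at some $t'\in[t-N,t-1]$, and the times $t'-N,\dots,t'$ lie in the window. For $s$ in this epoch,

$$\mathbf E_s\mathbf z_s=(\mathbf E_s\mathbf u_s+\mathbf f_s)-(\mathbf E_{s-1}\mathbf u_{s-1}+\mathbf f_{s-1})-(\mathbf E_s-\mathbf E_{s-1})\mathbf u_{s-1}-(\mathbf f_s-\mathbf f_{s-1}).$$

So for every unit vector $\boldsymbol\xi\in\mathbb R^d$, Lemma 1 applies to $\boldsymbol\theta_s=\mathbf E_s^\top\boldsymbol\xi$ with $\delta=2\delta_\alpha$ and $\Delta=4\nu+2B\delta_\alpha+2\delta_\beta$. We have

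$$\Delta+\sqrt{20m}\,R\delta\le20D+9mp\delta_\alpha,$$

where the last term is needed only if $j\ge1$. In that case $N\ge50m^2$, so this term contributes at most $144m^{3/2}\delta_\alpha\le3N\delta_\alpha$ to the bound of the lemma. Maximizing over $\boldsymbol\xi$, and adding $2N\delta_\alpha$ for the drift after $t'$, we obtain

$$\|\mathbf E_{t-1}\|\le320\sqrt g\,D/p+15N\delta_\alpha .$$

With $p=\epsilon/(8\Lambda)$, inequality (13) becomes

$$\|\mathbf w_t\|\le\frac\epsilon4+2D+5120\sqrt g\,\frac{\Lambda BD}{\epsilon}+\frac{30N}{T}\,\epsilon. \tag{14}$$

*Part (a), tuning.* Write $\gamma=\gamma_m(T/m^2)$. We claim that $\sqrt g\le3.5\gamma$. If $j=m$, then $g=1$. Otherwise $T/m^2<12000\cdot5^j$, so $\log(e+T/m^2)\le12\max(j,1)$. This gives $g\le1+m/\max(j,1)\le12\gamma^2$, and the claim follows.

Next let $K=\Lambda B/\epsilon\ge1$. Condition (9) gives $T\ge10^5\gamma\sqrt m\,K$.

- If $j=0$, then $R/p=16K$, so $N\le4m\log(576K)+1\le27mK$. Also $\gamma\ge\sqrt m/3.5$. Hence $N\le T/120$.
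- If $j\ge1$, then $R/p\le17K\sqrt m$. Using $\log m\le m$ and $\log K\le\sqrt K$, the first term of $N$ is at most $29m^2+4m\sqrt K\le31m^2+2K$. This is at most $T/240$, because $T\ge12000m^2$ and $T\ge10^5K$. The second term is at most $T/240$ by the choice of $j$. Hence $N\le T/120$.

By (9), the four terms of (14) are at most $\epsilon/4$, $2\cdot10^{-5}\epsilon$, $\epsilon/5$ and $\epsilon/4$. Their sum is below $\epsilon$.

Under the additional hypothesis, for $1\le t\le N$ we have $\|\mathbf E_{t-1}\|\le\epsilon/(8B)+2N\delta_\alpha$. Then (13) gives $\|\mathbf w_t\|\le\epsilon/2+2D+\epsilon/30<\epsilon$.

*Part (b).* Let $\Delta_0=B\delta_\alpha+\delta_\beta$, $\sigma=\sigma_{\min}(\mathbf U')$ and $\mathbf F=[\mathbf E_{t-1},\mathbf f_{t-1}]$. By (11), $\|\mathbf E_{t-1}\mathbf u_{t-1-i}+\mathbf f_{t-1}\|\le2i\Delta_0$ for $0\le i<k$. Therefore

$$\sigma\|\mathbf F\|\le\|\mathbf F\mathbf U'^\top\|_F\le2\Delta_0\Big(\sum_{i<k}i^2\Big)^{1/2}\le\frac2{\sqrt3}\,\Delta_0\sqrt k\,\Big(k-\frac12\Big).$$

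By (12), $\|\mathbf w_t\|\le\Delta_0+\sqrt{B^2+1}\,\|\mathbf F\|$. The column of ones in $\mathbf U'$ shows that $\sigma\le\sqrt k$. Finally, $1+\frac2{\sqrt3}(k-\frac12)\le\sqrt2\,k$ for $k\ge2$, which gives (10). ∎

## III. APPLICATIONS

### A. Input-Output Linearization

The bipedal controller of [1] has $d=m$. It selects a commanded acceleration $\mathbf v_t$ and requests

$$\mathbf u_t^\circ=(\bar{\boldsymbol\alpha}_t+\tilde{\boldsymbol\alpha}_t)^{-1}\big(\mathbf v_t-\bar{\boldsymbol\beta}_t-\tilde{\boldsymbol\beta}_t\big). \tag{15}$$

For this law, $\mathbf w_t=\ddot{\mathbf y}_t-\mathbf v_t$. Whenever the requests are defined and have norm at most $B$, Theorem 1(a) says that each commanded acceleration is realized to within $\epsilon$. It does not matter how the commands are generated.

### B. The Tracking Problem

The following problem lets us compare our method with every other. Let $d=m$, and fix $a>0$. The nominal model is $\bar{\boldsymbol\alpha}_t=a\mathbf I$, $\bar{\boldsymbol\beta}_t=\mathbf 0$. Plants and noise obey the bounds $\delta_\alpha,\delta_\beta,\nu$ of Assumption 2. Plants and commands also obey

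$$\|\boldsymbol\alpha_t-a\mathbf I\|\le a/2,\qquad\|\boldsymbol\beta_t\|\le aB/4,\qquad\|\mathbf v_t\|\le aB/4. \tag{16}$$

A *policy* is any deterministic rule that computes $\mathbf u_t$ from $\mathbf v_0,\dots,\mathbf v_t$ and the earlier labels. It *achieves* $\epsilon$ if there is a time $t_0$ such that $\|\ddot{\mathbf y}_t-\mathbf v_t\|\le\epsilon$ for all $t\ge t_0$, for all such plants, noise and commands.

Add the first two constraints of (16) to the estimator. Then (15) is always defined, and $\|\mathbf u_t^\circ\|\le(2/a)(aB/2)=B$. So our method achieves $\epsilon$ whenever the hypotheses of Theorem 1(a) hold with $\Lambda=3a/2$.

## IV. RESULTS

### A. A Lower Bound for All Policies

**Theorem 2:** There is an absolute constant $c>0$ with the following property. In the tracking problem, no policy achieves $\epsilon$ if $0<\epsilon\le c\,aB$ and one of the following holds:

1. $m\ge2$ and $\epsilon^2\le c\,aB\;\gamma_m(T/m^2)\;\sqrt m\,B\delta_\alpha$;
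2. $\epsilon^2\le c\,aB\;\gamma_m(T/m)\;(\delta_\beta+\nu)$.

This remains true if the policy knows the initial plant exactly.

The first case uses neither noise nor drift of the bias. Its commands cycle through a quarter of the coordinates, and small simultaneous changes in those coordinates of the weight cancel what the probes would have revealed. We need two lemmas, both proved in the appendix.

**Lemma 2:** Let $\mathbf S_1,\dots,\mathbf S_n$ be positive semidefinite operators of trace at most $1$ on a Euclidean space of dimension $m'\ge1$. Then some unit vector $\boldsymbol\omega$ satisfies $(\boldsymbol\omega^\top\mathbf S_i\boldsymbol\omega)^{1/2}\le10/\gamma_{m'}(n/m')$ for all $i$.

**Lemma 3:** Let $a=B=1$, $\epsilon\le c$, and let case 1 hold, with $c$ a small enough absolute constant. Put $h=\lceil m/4\rceil$ and $H=h\lceil40T/h\rceil$. Let $\mathbf v_t=\frac14\mathbf e_{i(t)}$, where $i(t)\in\{1,\dots,h\}$ is congruent to $t$ modulo $h$. Suppose that $\|\mathbf u_t-\mathbf v_t\|\le\epsilon$ for $1\le t\le H$. Then there are $\boldsymbol\theta_0=\mathbf 0,\boldsymbol\theta_1,\dots,\boldsymbol\theta_H\in\mathbb R^m$ such that, for $1\le t\le H$,

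$$\boldsymbol\theta_t^\top\mathbf u_t=0,\qquad\|\boldsymbol\theta_t-\boldsymbol\theta_{t-1}\|\le\delta_\alpha,\qquad\|\boldsymbol\theta_t\|\le\tfrac12,\qquad\|\boldsymbol\theta_H\|\ge20\epsilon .$$

*Proof of Theorem 2:* Dividing inputs by $B$ and accelerations by $aB$ preserves $T$ and the hypotheses. So let $a=B=1$. Suppose that a policy achieves $\epsilon$. Shift time so that its guarantee holds for $t\ge1$ and the run begins at a time $\le0$. Use zero commands for $t\le0$.

Run the policy on the nominal plant without noise. There $\ddot{\mathbf y}_t=\mathbf u_t$, so $\|\mathbf u_t-\mathbf v_t\|\le\epsilon$ for $t\ge1$. We will find a horizon $H$, commands, vectors $\boldsymbol\theta_t$ and scalars $b_t,n_t$, all zero for $t\le0$, such that

$$\boldsymbol\theta_t^\top\mathbf u_t+b_t+n_t=0\quad(t\le H),\qquad\|\boldsymbol\theta_H\|\ge20\epsilon, \tag{17}$$

and such that the second plant

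$$\boldsymbol\alpha_t=\mathbf I+\mathbf e_1\boldsymbol\theta_t^\top,\qquad\boldsymbol\beta_t=b_t\mathbf e_1,\qquad\mathbf n_t=n_t\mathbf e_1$$

satisfies the drift and noise bounds and (16).

In case 1, use Lemma 3 with $b_t=n_t=0$.

In case 2, take zero commands and $H=\lceil20T\rceil$. Since $\log(e+H/m)\le4\log(e+T/m)$, Lemma 2 applied to $\mathbf u_t\mathbf u_t^\top/\epsilon^2$ gives a unit vector $\boldsymbol\omega$ with $|\boldsymbol\omega^\top\mathbf u_t|\le20\epsilon/\gamma_m(T/m)$ for $1\le t\le H$. Let $\boldsymbol\theta_t=20\epsilon\,(t/H)\,\boldsymbol\omega$. Its increments are at most $\delta_\alpha$, and for small $c$,

$$|\boldsymbol\theta_t^\top\mathbf u_t|\le400\epsilon^2/\gamma_m(T/m)\le\delta_\beta/2+\nu .$$

Split $-\boldsymbol\theta_t^\top\mathbf u_t$ into two parts $b_t,n_t$ of the same sign, with $|b_t|\le\delta_\beta/2$ and $|n_t|\le\nu$. Then $|b_t-b_{t-1}|\le\delta_\beta$. Also $|b_t|\le20\epsilon^2\le\frac14$ and $\|\boldsymbol\theta_t\|\le20\epsilon\le\frac12$, as required.

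In both cases, freeze the second plant after time $H$. By (17) and induction, the two plants produce the same labels and inputs through time $H$. Now command $\mathbf v_{H+1}=\pm\boldsymbol\theta_H/(4\|\boldsymbol\theta_H\|)$, with the sign of $b_H$ (either sign if $b_H=0$). Both plants receive the same input $\mathbf u$, which is within $\epsilon$ of this command. For $\epsilon\le\frac18$, their accelerations differ by

$$|\boldsymbol\theta_H^\top\mathbf u+b_H|\ge\|\boldsymbol\theta_H\|\big(\tfrac14-\epsilon\big)\ge2.5\,\epsilon .$$

They cannot both be within $\epsilon$ of the command, which is a contradiction. The two plants coincide for $t\le0$, so knowing the initial plant does not help. ∎

### B. The Critical Drift Rate

For $m\ge2$ and $\epsilon\le c\,aB$, Theorem 2 shows that achieving $\epsilon$ requires

$$\epsilon^2>\frac c2\,aB\Big(\gamma_m(T/m^2)\sqrt m\,B\delta_\alpha+\gamma_m(T/m)\,(\delta_\beta+\nu)\Big).$$

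Apart from absolute constants, this differs from (9) only in the argument of the second $\gamma_m$. So in the tracking problem, (9) is necessary up to an absolute constant if $\delta_\beta+\nu\le\sqrt m\,B\delta_\alpha$. The same is true if $T\ge m^3$, since then $\log(e+T/m)\le2\log(e+T/m^2)$.

In the remaining range, the two conditions differ by a further factor of at most $\sqrt{1+\log m}$, because $\log(e+T/m)\le(1+\log m)\log(e+T/m^2)$. We do not close this gap. It does not arise when the two drifts share one bound.

**Corollary 1:** In the tracking problem, let $a=B=1$, $\nu=0$ and $\delta_\alpha=\delta_\beta=\delta$. For $m\ge1$ and $0<\epsilon\le c$, put

$$\delta_0=\frac{\epsilon^2}m\sqrt L,\qquad L=\min\Big\{m,\ \log\Big(e+\frac1{m\epsilon}\Big)\Big\}.$$

There are absolute constants $c_1,c_2>0$ such that our method achieves $\epsilon$ if $\delta\le c_1\delta_0$, and no policy achieves $\epsilon$ if $\delta\ge c_2\delta_0$.

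*Proof:* Let $x=1/(m\epsilon)$. At $\delta=\delta_0$ we have $T/m^2=x/\sqrt L$. Since $1\le L\le e+x$,

$$\sqrt{e+x}\le e+x/\sqrt L\le e+x .$$

Hence $m/L\le\gamma_m(T/m^2)^2\le3m/L$. So $\gamma_m(T/m^2)\sqrt m\,\delta$ lies in $[\epsilon^2,\sqrt3\,\epsilon^2]$ at $\delta=\delta_0$.

The factor $\gamma_m(T/m^2)$ increases with $\delta$, and $D\le2\sqrt m\,\delta$. Therefore (9) holds for $\delta\le c_1\delta_0$ with $c_1$ small. For $\delta\ge\delta_0/c$, Theorem 2 applies, through case 1 if $m\ge2$ and through case 2 if $m=1$. ∎

We can now compare with (1) in the setting of Corollary 1. On the nominal plant with zero commands, any policy that achieves $\epsilon$ eventually keeps $\|\mathbf u_t\|\le\epsilon$. The $m$ input columns of $\mathbf U'$ then have Frobenius norm at most $\epsilon\sqrt k$, so $\sigma_{\min}(\mathbf U')\le\epsilon\sqrt{k/m}$. Condition (1) now forces

$$\delta<\frac{\epsilon^2}{8mk}<\frac{\epsilon^2}{8m^2}.$$

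So even with the best possible probe, a guarantee for all commands based on (1) falls short of the critical rate by a factor of order at least $m\sqrt L$.

## V. DISCUSSION

A small, suitably signed probe replaces the excitation hypothesis of [1] by a condition on known constants. In the tracking problem this condition has the optimal order, in the ranges described in Section IV-B.

The results concern orders of growth. The constant in (9) is large, and we have not optimized it or run experiments. The probe needs only operations on $m\times m$ matrices, but the estimator solves a semidefinite feasibility problem, which costs much more than least squares. Our input constraint is a norm bound, so contact and friction constraints would need a different version of (5). Finally, Theorem 2 limits what can be guaranteed about the error in Assumption 1 under arbitrary commands. It does not say that a particular controller becomes unstable when that error exceeds $\epsilon$.

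## APPENDIX

### A. Proofs

*1) Proof of Lemma 1:* Note that $\|\mathbf z_t\|\le2B\le R$ and $p\le R$. Let $\ell_t=\mathbf z_t^\top\mathbf P_t\mathbf z_t$, and call step $t$ *calm* if $\ell_t\le7$. We let $\mathbf P_{N+1}$ denote the value given by (7) before the reset.

**Claim 1:** At least $N/2$ steps are calm.

*Proof:* We first show that $S_t=\mu\operatorname{tr}\mathbf J_t\le\frac14$. Initially $S_1\le\mu mp^2/256+\mu R^2\le\frac1{10}$. Suppose that $S_t\le\frac14$, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\mu\mathbf J_t$. By (7) and concavity,

$$\mu\operatorname{tr}\mathbf P_{t+1}^{-1}\le\sum_i\frac{\lambda_i}{1+\lambda_i}\le\frac{S_t}{1+S_t/m}\le\frac14-\frac1{16m+4}. \tag{18}$$

Adding $\mu\|\mathbf z_{t+1}\|^2\le1/(20m)$ gives $S_{t+1}\le\frac14$.

Since $\det\mathbf J_t=(1+\ell_t)/\det\mathbf P_t$ and $\log\det(\mathbf I+\mu\mathbf J_t)\le S_t$,

$$\log\frac{\det\mathbf P_{t+1}}{\det\mathbf P_t}=m\log\Big(1+\frac1{4m}\Big)+\log\det(\mathbf I+\mu\mathbf J_t)-\log(1+\ell_t)\le\frac12-\log(1+\ell_t).$$

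By (18) and the inequality of arithmetic and geometric means, $\det\mathbf P_{N+1}^{-1}\le(4\mu m)^{-m}=(5R^2)^m$. Summing over the epoch and using (6),

$$\sum_{t=1}^N\log(1+\ell_t)\le\frac N2+m\log\frac{1280R^2}{p^2}\le\frac N2+2m\log\frac{36R}p\le N .$$

Each step that is not calm contributes more than $\log8>2$ to this sum. This proves Claim 1.

**Claim 2:** Let $W=\Delta^2+\delta^2/\mu$ and $V=\max\{p^2\|\boldsymbol\theta_1\|^2/256,\ 4mW\}$. Then $V_t=\boldsymbol\theta_t^\top\mathbf P_t^{-1}\boldsymbol\theta_t\le V$ for all $t\le N$.

*Proof:* For positive definite $\mathbf X,\mathbf Y$,

$$(\mathbf a+\mathbf b)^\top(\mathbf X+\mathbf Y)^{-1}(\mathbf a+\mathbf b)\le\mathbf a^\top\mathbf X^{-1}\mathbf a+\mathbf b^\top\mathbf Y^{-1}\mathbf b .$$

This follows from $\mathbf a^\top\mathbf X^{-1}\mathbf a=\max_{\boldsymbol\xi}(2\boldsymbol\xi^\top\mathbf a-\boldsymbol\xi^\top\mathbf X\boldsymbol\xi)$. Apply it with $\mathbf a=\boldsymbol\theta_t$, $\mathbf b=\boldsymbol\theta_{t+1}-\boldsymbol\theta_t$, $\mathbf X=\mathbf J_t^{-1}$ and $\mathbf Y=\mu\mathbf I$. This gives $V_{t+1}\le\frac{4m}{4m+1}(V_t+W)$, and Claim 2 follows by induction.

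**Claim 3:** If $j\ge1$, every target is removed by the start of step $N$.

*Proof:* Consider a step with target $\mathbf q=\mathbf q_t\ne\mathbf 0$, and let $I=1/(\mathbf q^\top\mathbf P_t\mathbf q)$. The target has not been removed, so $I<mp^2/16$. The sign rule (8) gives $|\mathbf q^\top\mathbf P_t\mathbf z_t|\ge p/I$. By the Sherman–Morrison formula,

$$0<\mathbf q^\top\mathbf J_t^{-1}\mathbf q\le\frac1I\Big(1-\frac{p^2}{I(1+\ell_t)}\Big),\qquad\text{so}\qquad\frac1{\mathbf q^\top\mathbf J_t^{-1}\mathbf q}\ge I+\frac{p^2}{1+\ell_t}\ge I+\psi_t .$$

Here $\psi_t=p^2/8$ on calm steps, and $\psi_t=0$ otherwise. We have $I+\psi_t\le3mp^2/16$ and $R^2\ge mp^2$, so $\mu(I+\psi_t)\le1/(12m)$. Then (7) gives

$$\frac1{\mathbf q^\top\mathbf P_{t+1}\mathbf q}\ge\frac{4m}{4m+1}\cdot\frac{I+\psi_t}{1+\mu(I+\psi_t)}\ge\Big(1-\frac1{3m}\Big)(I+\psi_t)\ge I+d_t,$$

where $d_t=\frac23\psi_t-p^2/48$.

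The steps spent on one target are consecutive. The value $I$ is positive at the first of them and below $mp^2/16$ at the last. So the sum of $d_t$ over these steps is at most $mp^2/16+p^2/12\le3mp^2/16$.

Suppose that $\mathbf q_N\ne\mathbf 0$. Then every step has a target, and there are at most $m5^j$ targets. By Claim 1,

$$\frac{Np^2}{48}\le\sum_{t=1}^Nd_t\le m5^j\cdot\frac{3mp^2}{16}.$$

Hence $N\le9m^25^j$, contrary to (6). This proves Claim 3.

We now show that, for every $j$,

$$\|\boldsymbol\theta_N\|\le\frac8p\sqrt{\frac{gV}m}+2N\delta. \tag{19}$$

If $j=0$, the sign rule gives $\ell_t\ge\mathbf p_t^\top\mathbf P_t\mathbf p_t=p^2\|\mathbf P_t\|$. At a calm step, therefore, $\|\boldsymbol\theta_t\|^2\le\|\mathbf P_t\|V_t\le7V/p^2$. Since $g=m$, this implies (19).

If $j\ge1$, let $\boldsymbol\Pi_i$ be the projection onto the $i$th group of coordinates. When a target $\mathbf q$ is removed at time $t$, the Cauchy–Schwarz inequality gives

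$$|\mathbf q^\top\boldsymbol\theta_t|\le\big(\mathbf q^\top\mathbf P_t\mathbf q\;V_t\big)^{1/2}\le\frac4p\sqrt{V/m}.$$

The targets of group $i$ form a $\frac12$-net, so $\|\boldsymbol\Pi_i\boldsymbol\theta_N\|$ is at most twice the largest value of $|\mathbf q^\top\boldsymbol\theta_N|$ among them. By Claim 3,

$$\|\boldsymbol\Pi_i\boldsymbol\theta_N\|\le\frac8p\sqrt{V/m}+2\sum_{s<N}\|\boldsymbol\Pi_i(\boldsymbol\theta_{s+1}-\boldsymbol\theta_s)\| .$$

Taking the Euclidean norm over $i=1,\dots,g$ and using the triangle inequality gives (19).

Finally, since $g\le m$, the first term of (19) is at most $\max\{\|\boldsymbol\theta_1\|/2,\ 16\sqrt{gW}/p\}$. If the first entry is the larger, then $\|\boldsymbol\theta_1\|\le\|\boldsymbol\theta_N\|+N\delta$ yields $\|\boldsymbol\theta_N\|\le5N\delta$. Otherwise, use $\sqrt W\le\Delta+\sqrt{20m}\,R\delta$. ∎

*2) Proof of Lemma 2:* Let $\boldsymbol\xi$ be a standard Gaussian vector. The Gaussian correlation inequality [19], [20] states that

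$$\Pr(\boldsymbol\xi\in\mathcal K_1\cap\mathcal K_2)\ge\Pr(\boldsymbol\xi\in\mathcal K_1)\Pr(\boldsymbol\xi\in\mathcal K_2)$$

for closed convex sets $\mathcal K_1,\mathcal K_2$ that are symmetric about the origin.

If $\mathbf S_i$ has eigenvalues $\lambda_l$, then

$$\mathbb E\,e^{\boldsymbol\xi^\top\mathbf S_i\boldsymbol\xi/4}=\prod_l(1-\lambda_l/2)^{-1/2}\le\Big(1-\sum_l\lambda_l/2\Big)^{-1/2}\le\sqrt2 .$$

Put $\rho=\min\{\frac12,\frac{m'}{2n}\}$ and $\tau=4\log(\sqrt2/\rho)\le9\log(e+n/m')$. By Markov's inequality, $\Pr(\boldsymbol\xi^\top\mathbf S_i\boldsymbol\xi>\tau)\le\rho$. Applying the correlation inequality repeatedly,

$$\Pr\big(\boldsymbol\xi^\top\mathbf S_i\boldsymbol\xi\le\tau\text{ for all }i\big)\ge(1-\rho)^n\ge4^{-\rho n}\ge2^{-m'} .$$

On the other hand,

$$\Pr\big(\|\boldsymbol\xi\|^2\le m'/11\big)\le e^{5m'/11}\,\mathbb E\,e^{-5\|\boldsymbol\xi\|^2}\le(e/11)^{m'/2}<2^{-m'} .$$

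So some $\boldsymbol\xi$ lies in the first event and not in the second. With $y=m'/\log(e+n/m')$, the unit vector $\boldsymbol\omega=\boldsymbol\xi/\|\boldsymbol\xi\|$ satisfies

$$\boldsymbol\omega^\top\mathbf S_i\boldsymbol\omega\le\min\{1,99/y\}\le100/(1+y). \qquad ∎$$

*3) Proof of Lemma 3:* Write $\gamma=\gamma_m(T/m^2)$ and $\boldsymbol\zeta_t=\mathbf u_t-\mathbf v_t$. Since $\gamma\le\sqrt{2m}$, case 1 gives $T\epsilon\le2cm$. Therefore

$$H\epsilon^2\le(40T+m)\epsilon^2\le81c^2m,\qquad T/m^2\le1/\epsilon. \tag{20}$$

Divide $\{1,\dots,H\}$ into $n=H/h$ consecutive *cycles* of length $h$. For $\boldsymbol\phi\in\mathbb R^H$, let $\boldsymbol\phi^{(\kappa)}$ be its part in cycle $\kappa$, and let $\|\boldsymbol\phi\|_*=\max_\kappa\|\boldsymbol\phi^{(\kappa)}\|$.

*The form of the path.* Let $\chi_s(t)=\max\{0,1-|t-s|/h\}$. We look for a path

$$\boldsymbol\theta_t=\frac tH\,\boldsymbol\omega+\sum_{s=1}^H\phi_s\,\chi_s(t)\,\mathbf e_{i(s)},\qquad0\le t\le H, \tag{21}$$

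where the first $h$ coordinates of $\boldsymbol\omega$ are zero. If $i(s)=i(t)$, then $\chi_s(t)$ is $1$ for $s=t$ and $0$ otherwise. So for $1\le t\le H$,

$$\boldsymbol\theta_t^\top\mathbf u_t=\big(\tfrac14\boldsymbol\phi+\mathbf M\boldsymbol\phi+\mathbf G\boldsymbol\omega\big)_t,\qquad M_{ts}=\chi_s(t)\,\mathbf e_{i(s)}^\top\boldsymbol\zeta_t,\qquad(\mathbf G\boldsymbol\omega)_t=\frac tH\,\boldsymbol\zeta_t^\top\boldsymbol\omega. \tag{22}$$

For fixed $t$ and $i$, the numbers $\chi_s(t)$ with $i(s)=i$ sum to at most $1$. Each row of $\mathbf M$ thus has norm at most $\epsilon$, and $\|\mathbf M\|_F^2\le H\epsilon^2$. Also, $M_{ts}=0$ unless $t$ and $s$ lie in the same cycle or in adjacent cycles.

*Solving the linear equations.* Let $\mathbf M_\kappa$ consist of the columns of $\mathbf M$ in cycle $\kappa$. Let $\mathcal V_\kappa\subseteq\mathbb R^h$ be the span of its right singular vectors with singular value above $\frac1{24}$. By (20), for small $c$,

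$$\sum_\kappa\dim\mathcal V_\kappa\le576\,\|\mathbf M\|_F^2\le m/8 .$$

Form $\mathbf M'$ by composing each $\mathbf M_\kappa$ with the orthogonal projection onto $\mathcal V_\kappa^\perp$. Each cycle of rows meets at most three cycles of columns, so $\|\mathbf M'\boldsymbol\phi\|_*\le\frac18\|\boldsymbol\phi\|_*$. The equation

$$\boldsymbol\phi=-4(\mathbf M'\boldsymbol\phi+\mathbf G\boldsymbol\omega)$$

therefore has a unique solution. It is linear in $\boldsymbol\omega$ and satisfies $\|\boldsymbol\phi\|_*\le8\|\mathbf G\boldsymbol\omega\|_*$.

Let $\Omega$ be the subspace of those $\boldsymbol\omega$, with first $h$ coordinates zero, whose solution also satisfies

$$\phi_1=\dots=\phi_{h-1}=0,\qquad\boldsymbol\phi^{(\kappa)}\perp\mathcal V_\kappa\ \text{ for all }\kappa .$$

For $\boldsymbol\omega\in\Omega$, the first condition gives $\boldsymbol\theta_0=\mathbf 0$. The second gives $\mathbf M'\boldsymbol\phi=\mathbf M\boldsymbol\phi$, so $\boldsymbol\theta_t^\top\mathbf u_t=0$ by (22). Since $2h\le(m+3)/2$ and $m\ge2$,

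$$m'=\dim\Omega\ge m-h-(h-1)-\frac m8\ge\frac{m-1}2-\frac m8\ge\frac m8>0 .$$

*Choosing $\boldsymbol\omega$.* For each cycle, compress $(h\epsilon^2)^{-1}\sum_t\boldsymbol\zeta_t\boldsymbol\zeta_t^\top$, summed over that cycle, to $\Omega$. This gives $n$ positive semidefinite operators of trace at most $1$. We have $n/m'\le8+1280T/m^2$, so

$$\log(e+n/m')\le9\log(e+T/m^2)\qquad\text{and}\qquad\gamma_{m'}(n/m')\ge\gamma/9 .$$

Take the unit vector of Lemma 2 and scale it to $\|\boldsymbol\omega\|=20\epsilon$. Then

$$\|\boldsymbol\phi\|_*\le8\|\mathbf G\boldsymbol\omega\|_*\le C\sqrt h\,\epsilon^2/\gamma,\qquad C=14400. \tag{23}$$

*Checking the bounds.* Any $h$ consecutive indices $s$ have distinct values of $i(s)$ and meet at most two cycles. Consequently, if coefficients $|a_s|\le1$ vanish outside $2h$ consecutive indices, then

$$\Big\|\sum_sa_s\phi_s\mathbf e_{i(s)}\Big\|\le2\sqrt2\,\|\boldsymbol\phi\|_*\le3\|\boldsymbol\phi\|_* .$$

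This applies to $a_s=h(\chi_s(t)-\chi_s(t-1))$. Using $H\ge40T$, $h\ge m/4$, (23) and case 1,

$$\|\boldsymbol\theta_t-\boldsymbol\theta_{t-1}\|\le\frac{20\epsilon}H+\frac{3\|\boldsymbol\phi\|_*}h\le\frac{\delta_\alpha}2+\frac{6C\epsilon^2}{\sqrt m\,\gamma}\le\Big(\frac12+6Cc\Big)\delta_\alpha\le\delta_\alpha .$$

It also applies to $a_s=\chi_s(t)$. Using $h/\gamma^2\le\log(e+T/m^2)$ and (20),

$$\|\boldsymbol\theta_t\|\le20\epsilon+3C\epsilon^2\sqrt{\log(e+1/\epsilon)}\le\frac12 .$$

Both final inequalities hold for a small enough absolute $c$. The two parts of (21) are orthogonal, so $\|\boldsymbol\theta_H\|\ge\|\boldsymbol\omega\|=20\epsilon$. ∎
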